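\documentclass[letterpaper,12pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\re{{\rm e}}
\def\Tr{{\rm Tr}}
\def\Re{{\rm Re}}
\def\Im{{\rm Im}}
\def\bE{{\bf E}}
\def\cG{{\cal G}}
\def\cW{{\cal W}}
\def\Xd{X_{\rm d}}

\title{\Large\bf Universality of Switched Quasilinear Quantum Stochastic Systems\\ with a Polynomial Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\begin{document}
\maketitle

\begin{abstract}
Quasilinear quantum stochastic systems combine a quadratic system-field coupling with a cubic Hamiltonian so that the moments of every order obey closed linear equations. We show that this class, with coefficients switched according to a schedule fixed in advance, is universal up to a displacement. Every quantum channel on finitely many modes can be approximated, uniformly over inputs of bounded energy, by such a system with auxiliary modes in the vacuum, followed by one homodyne measurement of auxiliary modes and a displacement which is a polynomial of the outcome. No intermediate measurement, postselection or externally supplied non-Gaussian state is used. A circuit of depth $d$ on $n$ modes, made of few-mode Gaussian gates and cubic gates, needs $n2^{O(d)}$ auxiliary modes. As a consequence, switched quasilinear systems of polynomial size and duration can factor integers, although their moments of any fixed order are computable in polynomial time. This application uses exponentially large squeezing. Universality fails if either the cubic Hamiltonian or the nonlinearity of the final displacement is removed.
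\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Linear quantum stochastic differential equations (QSDEs) \cite{P} are tractable models for quantum control \cite{JNP} because their moments satisfy closed equations. However, they never leave the set of Gaussian states. Vladimirov and Petersen \cite{VP} found that closedness survives for suitably constrained quadratic coupling operators, provided a matching cubic Hamiltonian cancels the nonlinear part of the drift. They called these systems \emph{quasilinear} and proposed them as generators of non-Gaussian states. Closed moment hierarchies have also been studied as a source of solvable open systems \cite{Z,BZ} and of classical simulation methods \cite{BHKA}. This raises the question of how much nonlinear quantum dynamics the quasilinear class can reproduce.

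We prove that it reproduces all of it, up to a displacement which can be read off auxiliary modes. The coefficients of the system are allowed to be piecewise constant in time. At the final time, some auxiliary positions $y$ are measured and the data modes are displaced by a polynomial $-f(y)$. Theorem~\ref{th:circ} simulates in this way any circuit of Gaussian and cubic gates \cite{LB} on inputs with bounded second moments, at a cost exponential in the depth. Theorem~\ref{th:chan} extends the approximation to all quantum channels on inputs of bounded energy. Theorem~\ref{th:fact} shows that systems with polynomially bounded dimension, coefficients and duration can factor integers, starting from the vacuum. Thus, unless factoring is classically easy, closedness of the moment equations does not make the measurement statistics classically samplable. Theorem~\ref{th:nec} shows that both the cubic Hamiltonian and the nonlinearity of $f$ are needed for universality.

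Our starting point is the teleportation of a cubic gate \cite{GKP}. That scheme and its refinements \cite{Mi,Ha} use non-Gaussian ancillas and linear optics adapted to measurement outcomes. The adaptation multiplies a quadrature by an outcome, which makes the mean dynamics nonlinear. The main observation below is that a quasilinear system can nevertheless \emph{prepare} a squeezed state whose direction of squeezing is set by another of its variables. A fixed linear network of such states applies a polynomial gain, and leaves only a displacement whose complexity is a constant multiple of that of the gain. The idea of postponing corrections while bounding the growth of their complexity is due to Speelman \cite{S}, who used it for nonlocal computation on qubits; see also \cite{DSS}. Cooling to a cubic phase state through a quadratic coupling, without the requirement of moment closedness, appears in \cite{HMBF}.

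The results concern ideal switched systems on a finite time interval, and not steady states of time-invariant ones. The factoring application uses exponentially large squeezing, and hence exponential energy, as does the oscillator algorithm of \cite{BCCK}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{SWITCHED QUASILINEAR SYSTEMS}\label{sec:sys}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider a plant with finitely many modes, whose positions $q$ and momenta $p$ form a vector $X$ with
\[
 [X,X^{\rT}]=i\Theta,\qquad
 X:=\begin{bmatrix}q\\p\end{bmatrix},\qquad
 \Theta:=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
Polynomials of $X$ are Weyl ordered, identified with their symbols, and defined on the Schwartz space. The plant has a Hamiltonian $H$ and is coupled to independent vacuum fields through operators $L_1,\ldots,L_m$. Its Heisenberg QSDE is $\rd X=F\rd t+G\rd W$, where $W$ is the vector of field quadratures, $F=\cG(X)$, and
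\begin{equation}\label{gen}
 \cG(Z):=i[H,Z]+\sum_{k=1}^m\Big(L_k^\dagger ZL_k-\frac12\big(L_k^\dagger L_kZ+ZL_k^\dagger L_k\big)\Big).
\end{equation}
Up to constant factors, the columns of $G$ are the vectors $\Theta\nabla\Re L_k$ and $\Theta\nabla\Im L_k$, which we denote by $G_1,\ldots,G_{2m}$. The plant is \emph{quasilinear} if $\deg L_k\le2$, $\deg H\le3$ and $F$ is affine. In this case, $\cG$ does not raise the degree of a polynomial, so the moments up to any given order satisfy a closed linear system \cite[Sections V, VI]{VP}.

A \emph{stage} is the evolution of a quasilinear plant with constant coefficients for a given time. We require it to be given by a semigroup of channels which, for initial states with finite moments, keeps all moments locally bounded in time and solves the master equation associated with (\ref{gen}). All the stages constructed below have this property, since their QSDEs have explicit unitary solutions. A \emph{switched quasilinear system} is a finite sequence of stages fixed in advance. Its moments satisfy closed linear equations with piecewise constant coefficients.

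Every Gaussian unitary $X\mapsto SX+x_0$ is a switched system with no coupling. By the polar decomposition of the symplectic matrix $S$, it is generated by three Hamiltonians of degree at most two, with coefficients bounded by $\max(1,|x_0|)$, in total time at most
\begin{equation}\label{time}
 1+\pi+\ln\|S\|.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{POLYNOMIAL READOUT}\label{sec:read}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We divide the plant into $n$ \emph{data} modes, with the vector of variables $\Xd$, and \emph{auxiliary} modes, which start in the vacuum. Some auxiliary positions are designated as \emph{registers} and form a vector $y$. A \emph{polynomial readout} is specified by a polynomial map $f$ with values in $\mathbb R^{2n}$. It consists in measuring $y$ at the final time, displacing the data by $-f(y)$, and discarding everything else, including the outcome. The system and its readout together define a channel on the data modes.

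The data may be entangled with an idle reference system. Let $\Psi$ be the joint state vector of the reference, the plant and the fields. For an observable $Z$, we write $\|Z\|_2:=(\bE Z^2)^{1/2}$, with the expectation taken in the current state. Denote by $f_q$, $f_p$ the position and momentum parts of $f$, and let
\[
 D_f:=\re^{if_q(y)^{\rT}p_{\rm d}}\,\re^{-if_p(y)^{\rT}q_{\rm d}},\qquad\text{so that}\qquad D_f^\dagger\Xd D_f=\Xd-f(y).
\]
The output of the readout is the reduced state of $D_f\Psi$ on the data and the reference.

More generally, a \emph{frame} is a unitary $D$ which acts on the data as a Gaussian unitary depending on $y$. The reduced state of $D\Psi$ on the data and the reference will be called the state in the frame $D$. A unitary which acts only on the auxiliary modes and the fields, and commutes with $y$, does not change this state. For a unit vector $\psi$ of the data and the reference, put
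\[
 \delta(\Psi,\psi):=\big\|(I-|\psi\rangle\langle\psi|)\Psi\big\|.
\]
This quantity depends only on the reduced state $\rho$ of $\Psi$, and it bounds the trace distance $\frac12\|\rho-|\psi\rangle\langle\psi|\|_1$ from above.

\begin{lem}\label{lem:err}
(a) Let $V_1$, $V_2$ be unitaries of the plant which map the Schwartz space onto itself and satisfy $V_1^\dagger\Xd V_1=V_2^\dagger\Xd V_2$ there. Then $V_1\Psi$ and $V_2\Psi$ have the same reduced state on the data and the reference.

(b) Let $q$ be a data position with $\|q\psi\|\le B$, and let $\zeta$ be a self-adjoint operator on the auxiliary modes. Then
\begin{equation}\label{err}
 \delta(\re^{i\zeta q}\Psi,\psi)\le\delta(\Psi,\psi)+\big(\bE\min(4,B^2\zeta^2)\big)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
(a) Each $u^{\rT}\Xd$ is essentially self-adjoint on the Schwartz space. Hence $V_1$ and $V_2$ conjugate the Weyl operators of the data in the same way, and therefore also all bounded operators on the data.

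(b) Write $\Psi=\psi\otimes\phi+\Psi^\perp$ with $\|\Psi^\perp\|=\delta(\Psi,\psi)$. The left-hand side of (\ref{err}) is at most $\|\Psi^\perp\|+\|(\re^{i\zeta q}-I)(\psi\otimes\phi)\|$. By the spectral theorem for $\zeta$, the square of the last norm is at most $\langle\phi,\min(4,B^2\zeta^2)\phi\rangle$. This does not exceed the corresponding expectation in $\Psi$, because $\zeta$ commutes with $|\psi\rangle\langle\psi|$.
\end{proof}

Part (a) will only be applied to products of exponentials $\re^{iP}$, where $P$ is a real polynomial of commuting quadratures. Such operators map the Schwartz space onto itself.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{TWO QUASILINEAR SOURCES}\label{sec:src}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The nonlinear stages which we need are obtained from linear systems by a cubic change of variables in resonance with the damping rates. Let $C(q)$ be a real cubic form, and suppose that
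\begin{equation}\label{euler}
 \sum_jw_jq_j\partial_jC=wC
\end{equation}
for some $w>0$ and $w_j\ge0$. Define
\begin{equation}\label{src}
 \tilde p:=p-\nabla C(q),\qquad
 L_j:=\sqrt{w/2}\,(q_j+i\tilde p_j),\qquad
 H:=\frac12\sum_j\Big(\frac w2-w_j\Big)(q_j\tilde p_j+\tilde p_jq_j).
\end{equation}
The cubic part of $H$ is $-wC/2$, in agreement with \cite[Theorem 2]{VP}.

\begin{lem}\label{lem:src}
The plant (\ref{src}) is quasilinear. Its QSDE has a unitary solution, for which
\begin{equation}\label{sol}
 q_j(t)=\re^{-w_jt}q_j(0)+Q_j,\qquad
 \tilde p_j(t)=\re^{-(w-w_j)t}\tilde p_j(0)+P_j.
\end{equation}
Here, $Q_j$ and $P_j$ are centred Gaussian observables of the $j$th field, with variances $\frac w2\int_0^t\re^{-2w_js}\rd s$ and $\frac w2\int_0^t\re^{-2(w-w_j)s}\rd s$, respectively.
\end{lem}

\begin{proof}
Since $\tilde p=\re^{iC}p\,\re^{-iC}$, the plant is unitarily equivalent to a linear one in the canonical variables $(q,\tilde p)$. The coupling damps both variables of each mode at the rate $w/2$. The Hamiltonian changes these rates to $w_j$ and $w-w_j$. This gives the unitary solution and (\ref{sol}), and also shows that
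\[
 \cG(h(q))=-\sum_kw_kq_k\partial_kh+\frac w4\nabla^2h
\]
for every polynomial $h$. Differentiation of (\ref{euler}) yields $\sum_kw_kq_k\partial_k\partial_jC=(w-w_j)\partial_jC$. Therefore,
\[
 \cG(q_j)=-w_jq_j,\qquad
 \cG(p_j)=\cG(\tilde p_j)+\cG(\partial_jC)=-(w-w_j)p_j+\frac w4\nabla^2\partial_jC.
\]
The last term is constant, so the drift is affine.
\end{proof}

We use two instances of (\ref{src}). The first produces an approximate cubic phase state. The second produces a two-mode squeezed state which is programmed by a register.

\begin{lem}\label{lem:two}
Let $\sigma=2^\tau$, where $\tau$ is a positive integer. Each of the following is achieved by one stage (\ref{src}) of duration $3\tau$ together with Gaussian unitaries.

(a) One vacuum mode is turned into a mode with position $\xi_0$ and momentum $\eta_0$ such that
\begin{equation}\label{nu0}
 \|\nu_0\|_2\le1/\sigma,\qquad\nu_0:=\eta_0-\xi_0^2.
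\end{equation}
The coefficients of the stage are $O(\sigma^3)$.

(b) Let $y$ be a register with $\|y\|_2\le\sigma$. An operation commuting with $y$ turns three vacuum modes into an unused mode and two modes $(\xi,\eta)$, $(\xi',\eta')$ such that
\begin{equation}\label{nu}
 \|\nu\|_2,\ \|\nu'\|_2\le3/\sqrt\sigma,\qquad\nu:=\eta-y\xi',\qquad\nu':=\eta'-y\xi.
\end{equation}
The coefficients of the stage do not depend on $\sigma$.

In both cases, the listed positions and momenta satisfy $\|\cdot\|_2\le2\sigma^2$, and the symplectic matrices have norm $O(\sigma^2)$.
\end{lem}

\begin{proof}
Put $t:=3\tau$, so that $\re^{-t}\le\sigma^{-4}$.

(a) Take $C=\sigma^3q^3/3$, $w_1=1$ and $w=3$. By (\ref{sol}), $q(t)$ is Gaussian with variance at most $3/4$, and
\[
 \|\tilde p(t)\|_2\le\sigma^{-8}(1+\sigma^3)+\sqrt{3/8}\le1.
\]
Now squeeze the mode so that $\xi_0=\sigma q(t)$ and $\eta_0=p(t)/\sigma$. Then $\nu_0=\tilde p(t)/\sigma$. The remaining bounds follow from $\eta_0=\xi_0^2+\nu_0$.

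(b) First apply the Gaussian unitary $\re^{-i\sigma^2yp_1}$, which adds $\sigma^2y$ to $q_1$. Then take $C=q_1q_2q_3$, $(w_1,w_2,w_3)=(0,1,1)$ and $w=2$. By (\ref{sol}), the commuting observables $\theta:=q_1(t)-\sigma^2y$, $q_2(t)$, $q_3(t)$ are centred Gaussian with variances $t+\frac12$, $\frac12$, $\frac12$. They are independent of each other and of $y$. Also,
\[
 \|\tilde p_j(t)\|_2\le\sigma^{-4}(2+\sigma^3)+1\le2,\qquad j=2,3.
\]
Squeeze the last two modes so that $(\xi,\eta)=(\sigma q_2(t),p_2(t)/\sigma)$ and $(\xi',\eta')=(\sigma q_3(t),p_3(t)/\sigma)$. Since $p_2=\tilde p_2+q_1q_3$, we obtain
\[
 \nu=\big(\tilde p_2(t)+\theta q_3(t)\big)/\sigma,\qquad
 \|\theta q_3(t)\|_2^2=\tfrac12\big(3\tau+\tfrac12\big)\le2\tau\le\sigma.
\]
This proves (\ref{nu}) for $\nu$, and the argument for $\nu'$ is symmetric. The remaining bounds follow from $\eta=y\xi'+\nu$ and $\eta'=y\xi+\nu'$.
\end{proof}

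%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{REALIZATION OF POLYNOMIAL GAINS}\label{sec:gain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The source of Lemma~\ref{lem:two}(b) supplies a gain equal to a single register. Polynomial gains will be obtained by linear interconnection of such sources. A \emph{realization of order $s$} of a polynomial $g(y)$ is a representation
\begin{equation}\label{real}
 g=c^{\rT}\Gamma b,\qquad\Gamma:=(I-\Lambda K)^{-1}\Lambda.
\end{equation}
Here, $b,c\in\mathbb R^s$ are constant vectors, $K$ is a constant strictly lower triangular real matrix, and $\Lambda$ is a diagonal matrix each of whose diagonal entries is a register. The zero polynomial has a realization of order zero. The matrix $\Gamma$ is a polynomial of $y$ and satisfies
\begin{equation}\label{res}
 \Gamma=(I+\Gamma K)\Lambda=\Lambda(I+K\Gamma).
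\end{equation}
The \emph{magnitude} of the realization at a point $y$ is $\max(2,s,|b|,|c|,\|K\|,\|\Gamma(y)\|)$.

\begin{lem}\label{lem:real}
Suppose $g_1,\ldots,g_k$ have realizations of orders $s_1,\ldots,s_k$. Then $\sum_j\lambda_jg_j$ has a realization of order $\sum_js_j$, and $g_1g_2$ has one of order $s_1+s_2$. Given (\ref{real}) and two vectors $z$, $z'$ of $s$ registers each, the polynomial $c^{\rT}\Gamma z+z'^{\rT}\Gamma b$ has a realization of order $4s$. In each case, the new magnitude is at most $\mu^5$ if $\mu$ bounds the old magnitudes, $k$, the numbers $|\lambda_j|$, and the absolute values of the entries of $z$, $z'$.
\end{lem}

\begin{proof}
Two realizations can be connected through a constant matrix $J$:
\[
 K=\begin{bmatrix}K_1&0\\J&K_2\end{bmatrix},\qquad
 \Lambda=\begin{bmatrix}\Lambda_1&0\\0&\Lambda_2\end{bmatrix},\qquad
 \Gamma=\begin{bmatrix}\Gamma_1&0\\\Gamma_2J\Gamma_1&\Gamma_2\end{bmatrix}.
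\]
Block diagonal connections give linear combinations. The choice $J=b_2c_1^{\rT}$, $b=(b_1,0)$, $c=(0,c_2)$ gives the product. For $c^{\rT}\Gamma z$, take $J=I$ and use the first factor $K_1=0$, $\Lambda_1={\rm diag}(z)$, with $b_1$ the vector of ones. The term $z'^{\rT}\Gamma b$ is obtained with the factors in the opposite order. The bound on the magnitude follows from the displayed matrices.
\end{proof}

Given (\ref{real}), apply Lemma~\ref{lem:two}(b) to each diagonal entry of $\Lambda$, and assemble the resulting variables into $s$-dimensional vectors $\xi,\eta,\xi',\eta'$. The residuals (\ref{nu}) become
\[
 \nu=\eta-\Lambda\xi',\qquad\nu'=\eta'-\Lambda\xi.
\]
They are the conjugates of $\eta$, $\eta'$ by $\re^{i\xi^{\rT}\Lambda\xi'}$, so the entries of $y$, $\nu$, $\nu'$ commute and have a joint distribution. The next lemma shows that a fixed Gaussian unitary now applies the shear $p\mapsto p+2g(y)q$ to a data mode $(q,p)$, up to a polynomial displacement and a term linear in the residuals.

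\begin{lem}\label{lem:shear}
The Gaussian unitary $V:=\exp\big(i\eta^{\rT}K\eta'+iq(b^{\rT}\eta+c^{\rT}\eta')\big)$ commutes with $q$ and $y$, and satisfies
\begin{equation}\label{shear}
 V^\dagger\big(p-c^{\rT}\Gamma\xi-\xi'^{\rT}\Gamma b\big)V=p+2gq+\zeta,
\end{equation}
where
\begin{equation}\label{zeta}
 \zeta:=c^{\rT}(I+\Gamma K)\nu'+\nu^{\rT}(I+K\Gamma)b.
\end{equation}
\end{lem}

\begin{proof}
The variables in the exponent commute with each other. Hence
\[
 V^\dagger pV=p+b^{\rT}\eta+c^{\rT}\eta',\qquad
 V^\dagger\xi V=\xi-K\eta'-bq,\qquad
 V^\dagger\xi'V=\xi'-K^{\rT}\eta-cq.
\]
The left-hand side of (\ref{shear}) therefore equals
\[
 p+2(c^{\rT}\Gamma b)q+c^{\rT}\big((I+\Gamma K)\eta'-\Gamma\xi\big)+\big(\eta^{\rT}(I+K\Gamma)-\xi'^{\rT}\Gamma\big)b.
\]
By (\ref{res}), the last two terms add up to $\zeta$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
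\section{SIMULATION OF NONLINEAR CIRCUITS}\label{sec:circ}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A \emph{circuit} of depth $d\ge1$ and sparsity $k\le2n$ on $n$ modes is a product $U$ of $d$ layers. Each layer is a Gaussian unitary $\Xd\mapsto S\Xd+x_0$, with at most $k$ nonzero entries in each row of $S$, followed by the cubic gates $\re^{iq_j^3/3}$ on a subset of the modes. A unit vector $\psi$ of the data and the reference is \emph{$B$-admissible} if, when the ideal circuit is applied to $\psi$, the bound $\|\cdot\|_2\le B$ holds for every data variable at the input and for every position entering a cubic gate.

\begin{thm}\label{th:circ}
There is an absolute constant $\kappa$ with the following property. Let $U$ be a circuit of depth $d$ and sparsity $k$ on $n$ modes, let $\varepsilon>0$, and let $B\ge2$ bound $n$, $d$, $1/\varepsilon$ and all the norms $\|S\|$, $|x_0|$. Then there is a switched quasilinear system with a polynomial readout $f$ whose output is within trace distance $\varepsilon$ of $U\psi$ for every $B$-admissible $\psi$. Moreover:

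(i) there are at most $n(7k)^d$ auxiliary modes, and each entry of $f$ has a realization of order less than $(7k)^d$;

(ii) the coefficients of the stages are at most $B^\kappa$, the total duration is at most $\kappa^d\ln B$, and the symplectic matrices used have norm at most $B^{\kappa^d}$;

(iii) if $B$ and the circuit are rational, the system and the realizations can be computed in time polynomial in $n(7k)^d$ and the length of the input, with Gaussian unitaries specified by rational matrices and vectors.
\end{thm}

\begin{proof}
We build the system layer by layer, starting with no registers and $f=0$, and compare the state in the frame $D_f$ with the state of the ideal circuit. The Gaussian part of a layer is applied to the data directly, and $f$ is replaced by $Sf$. This introduces no error. Now consider a cubic gate on a data mode $(q,p)$, and let $f_q$, $f_p$ denote the two entries of $f$ for this mode. The gate is simulated in two steps.

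\emph{Teleportation.} Prepare $(\xi_0,\eta_0)$ by Lemma~\ref{lem:two}(a) with a parameter $\sigma_0$. Apply $V_0:=\re^{iq\eta_0}$, which maps $\xi_0$ to $\xi_0-q$ and $p$ to $p+\eta_0$. Designate the position of the new mode as a register $y_0$, and put
\begin{equation}\label{step1}
 g:=-(y_0+f_q),\qquad f_p':=f_p+y_0^2-f_q^2,\qquad D':=D_{f'}\,\re^{igq^2},
\end{equation}
where the other entries of $f'$ are those of $f$. Since $D'^\dagger pD'=p+2gq-f_p'$, we have
\begin{align*}
 (D'V_0)^\dagger p\,(D'V_0)
 &=p+\eta_0-2(\xi_0-q+f_q)q-f_p-(\xi_0-q)^2+f_q^2\\
 &=p-f_p+(q-f_q)^2+\nu_0.
\end{align*}
All the other data variables are transformed as by $D_f$. Thus Lemma~\ref{lem:err}(a) applies to $D'V_0$ and $\re^{iq^3/3}\re^{i\nu_0q}D_f$. In the frame $D'$, the cubic gate has been performed, and by (\ref{err}) and (\ref{nu0}) the error $\delta$ has grown by at most $B/\sigma_0$.

\emph{Removal of the shear.} The frame $D'$ is not a displacement. Take a realization (\ref{real}) of $g$ of order $s$, and prepare $\xi,\eta,\xi',\eta'$ as in Section~\ref{sec:gain}, with a parameter $\sigma$. This operation commutes with the registers, so it leaves the state in the frame $D'$ unchanged. Apply the unitary $V$ of Lemma~\ref{lem:shear}, designate $\xi$, $\xi'$ as registers, and replace $f_p'$ by
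\begin{equation}\label{step2}
 f_p'':=f_p'+c^{\rT}\Gamma\xi+\xi'^{\rT}\Gamma b.
\end{equation}
By (\ref{shear}), Lemma~\ref{lem:err}(a) applies to $D_{f''}V$ and $\re^{i\zeta q}D'$. The frame is again a polynomial displacement, and the error has grown by at most $(\bE\min(4,B^2\zeta^2))^{1/2}$.

Once a register is created, all later operations commute with it. In particular, the operations for different gates of one layer commute with each other. They can be analysed one after another and run in parallel.

\emph{Size.} Suppose the orders of all entries of $f$ are less than $(7k)^{t-1}$ before the $t$th layer. By Lemma~\ref{lem:real}, they are at most $s_t-1$ after its Gaussian part, where $s_t:=k(7k)^{t-1}$. Then $g$ has order at most $s_t$. By (\ref{step1}) and (\ref{step2}), $f_p''$ has order at most
\[
 (s_t-1)+2+2(s_t-1)+4s_t=(7k)^t-1.
\]
Each gate of the layer uses at most $1+3s_t\le4s_t$ auxiliary modes. Summation over the gates and layers proves (i).

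\emph{Accuracy.} There are at most $nd\le B^2$ gates, so it suffices to make the error of each step at most $B^{-3}/2$. For the first step, take $\sigma_0$ to be the least power of two not smaller than $2B^4$.

For the second step, put $B_0:=Bn(7k)^d$. When a register $y_j$ is created, assign to it the interval centred at zero whose half-width is $B_0^6$ times our bound on $\|y_j\|_2$. By Chebyshev's inequality, $y$ lies outside the product $\Omega$ of these intervals with probability at most $B_0^{-11}$.

Suppose that, before the $t$th layer, a number $B_{t-1}\ge B_0$ bounds $\|\cdot\|_2$ for all data variables and registers, and also bounds on $\Omega$ the magnitudes of the realizations of $f$. This holds for $t=1$ by admissibility. Call a quantity \emph{moderate} if it is bounded by a power of $B_{t-1}$ with an absolute exponent. After the Gaussian part and the teleportations, all these bounds remain moderate by Lemmas~\ref{lem:two} and \ref{lem:real}. So does the magnitude of $g$ on $\Omega$. Hence the vector of coefficients of $(\nu,\nu')$ in (\ref{zeta}) is bounded in norm on $\Omega$ by a moderate number $\mu$. If $\sigma$ bounds $\|y_j\|_2$ for the existing registers, then (\ref{nu}) and the Cauchy-Schwarz inequality give
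\[
 \bE\min(4,B^2\zeta^2)\le4B_0^{-11}+18sB^2\mu^2/\sigma.
\]
The first term is at most $B^{-6}/8$. A moderate $\sigma$, common to the whole layer, makes the second term at most $B^{-6}/8$ as well, which is the required accuracy.

The new registers and data momenta are linear combinations, with moderate coefficients, of moderately many variables with moderate $\|\cdot\|_2$. Their intervals are therefore moderate, and Lemma~\ref{lem:real} shows that the magnitude of (\ref{step2}) on $\Omega$ is moderate. The induction thus continues with $B_t=B_{t-1}^{\kappa_0}$ for an absolute integer $\kappa_0$. None of the choices depends on $\psi$.

\emph{Resources.} We have $\ln B_d=\kappa_0^d\ln B_0$ and $\ln B_0=O(d\ln B)$. Each layer uses a bounded number of Gaussian unitaries of moderate norm and of source stages. By (\ref{time}) and Lemma~\ref{lem:two}, each of them lasts $O(\ln B_t)$. The only unbounded coefficients are those of the displacements $x_0$ and those of order $\sigma_0^3$ in the first source. This proves (ii). Finally, the constructions of Lemma~\ref{lem:real} are explicit, and the bit lengths of their entries grow by at most a constant factor per layer, apart from the bits of the circuit itself. This proves (iii).
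\end{proof}

For a single cubic gate, the construction uses four auxiliary modes and the readout $f_q=0$, $f_p=y_0(y_0-\xi+\xi')$. We do not know whether the exponential dependence on the depth in Theorem~\ref{th:circ} can be avoided.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{APPROXIMATION OF QUANTUM CHANNELS}\label{sec:chan}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

To pass from circuits to channels, we need the universality of Gaussian and cubic gates \cite{LB} in the strong operator topology. We include a proof for completeness. It uses the commutator construction of \cite{BC} and the identity
\begin{equation}\label{waring}
 24\,x_1x_2x_3=\sum_{\alpha,\beta=\pm1}\alpha\beta\,(x_1+\alpha x_2+\beta x_3)^3;
\end{equation}
see \cite{KA} for related exact decompositions. By (\ref{waring}), if $x_1,x_2,x_3$ are quadratures of three different modes, then $\re^{\pm ix_1x_2x_3}$ is a product of four commuting factors. Each factor is a cubic gate conjugated by a fixed rational Gaussian unitary on these modes.

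\begin{lem}\label{lem:dense}
On three or more modes, the circuits of arbitrary depth and sparsity are strongly dense in the unitary group, up to a global phase.
\end{lem}

\begin{proof}
The circuits, with global phases included, form a group. It contains the point transformation $q_2\mapsto q_2+q_1q_3$, which is $\re^{-iq_1p_2q_3}$. The group commutator of this map with $q_3\mapsto q_3+q_1^r$ is $q_2\mapsto q_2+q_1^{r+1}$. By induction and exchange of modes, the group contains $q_2\mapsto q_2+q_1^r$ for all $r$. Commutators with $\re^{i\lambda q_2}$ then give $\re^{iP(q_1)}$ for every real polynomial $P$.

By Taylor expansion and dominated convergence, the strong closure contains $\re^{i\lambda\cos(q_1+\theta)}$. By Gaussian conjugation, it contains $\re^{i\lambda\cos(u^{\rT}X+\theta)}$ for all $u$. The Lie product formula gives $\re^{iZ}$ for every self-adjoint finite linear combination $Z$ of Weyl operators. The linear span of the Weyl operators is an irreducible $*$-algebra. By Kaplansky's density theorem, every bounded self-adjoint operator is the strong limit of a bounded net of such $Z$. The claim follows because the exponential is strongly continuous on bounded sets and every unitary has a bounded logarithm.
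\end{proof}

\begin{thm}\label{th:chan}
Let $\cal C$ be a quantum channel on $n$ modes, and let $E,\varepsilon>0$. There is a switched quasilinear system with finitely many auxiliary modes and a polynomial readout whose output is within trace distance $\varepsilon$ of the output of $\cal C$ for every input with mean photon number at most $E$, including inputs entangled with a reference. In particular, every state can be approximated by the output of such a system and readout, started in the vacuum.
\end{thm}

\begin{proof}
We may assume that $\varepsilon<1$ and that the joint input with the reference is pure. Let $\cal K$ be the finite-dimensional space of data vectors with at most $E/\varepsilon^2$ photons. Projection onto $\cal K$, followed by normalization, changes the input by at most $\varepsilon$ in trace distance.

Take a Stinespring isometry of $\cal C$ whose environment consists of two additional modes. On $\cal K$, with these modes in the vacuum, it agrees with a unitary on $n+2$ modes. By Lemma~\ref{lem:dense}, a circuit approximates this unitary to within $\varepsilon$ in operator norm on that finite-dimensional subspace. Circuits preserve the Schwartz space, so all the projected inputs are $B$-admissible for a common $B$. Apply Theorem~\ref{th:circ} and count the two additional modes as auxiliary. Since channels contract the trace distance, the total error is at most $4\varepsilon$, and it remains to rescale $\varepsilon$. The last assertion is the case of a constant channel.
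\end{proof}

The output variables $\Xd-f(y)$ are polynomials of the plant variables. Therefore, every moment of the output is a finite linear combination of plant moments. If the input has finite moments, it can be found exactly from the closed equations of \cite{VP}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTEGER FACTORIZATION}\label{sec:fact}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For circuits of bounded sparsity and logarithmic depth, with polynomially bounded $B$, Theorem~\ref{th:circ} gives a system of polynomial size and duration. If the data are measured by homodyne detection, the final displacement is just a subtraction performed on the outcomes. We apply this to Shor's algorithm \cite{Sh} in the form given by Kitaev \cite{K}, using shallow arithmetic as in \cite{CW}.

\begin{thm}\label{th:fact}
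There is a randomized classical polynomial-time algorithm which, given a composite integer $N$ with $\ell$ binary digits, describes a switched quasilinear system with the following properties. Its number of modes, its coefficients and its duration are bounded by a polynomial of $\ell$, and its squeezing factors by $2^{{\rm poly}(\ell)}$. Suppose it is started in the vacuum, and one prescribed quadrature of each mode is measured at the final time. Then, with probability at least $2/3$, a nontrivial factor of $N$ is obtained in classical polynomial time from the outcomes rounded to polynomially many digits.
\end{thm}

\begin{proof}
We may assume that $\ell$ is large and that $N$ is odd and not a prime power. For a random unit $a$ modulo $N$, its order $r$ yields a factor with probability at least $1/2$ \cite{Sh}. It suffices to find $r$ with probability $\Omega(1/\log\ell)$, since $\ell$ independent copies can be run on disjoint modes.

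\emph{The target state.} Take $O(\ell^2)$ control modes with positions $q_j$. Assign to them exponents $e_j\in\{0,\ldots,2\ell\}$, each value being used $\ell$ times. Let $v_j$ be the indicator of $q_j>0$, and let $\Phi_1(v),\ldots,\Phi_\ell(v)$ be the binary digits of
\[
 \Phi(v):=\prod_j\big(a^{2^{e_j}}\big)^{v_j}\bmod N.
\]
With $\phi$ the vacuum wave function and $z_1,\ldots,z_\ell$ the positions of further modes, consider the state
\begin{equation}\label{target}
 \prod_j\phi(q_j)\ \prod_{h=1}^\ell\sqrt\ell\,\phi\big(\ell(z_h-\Phi_h(v))\big).
\end{equation}
Truncating each packet in $z_h$ at distance $1/2$ from its centre causes an exponentially small error and makes different values of $\Phi$ orthogonal. The indicator of $\Phi(v)=\Phi(v')$ equals $r^{-1}\sum_{b=0}^{r-1}\prod_j\exp(2\pi ib2^{e_j}(v_j-v_j')/r)$. Hence the controls are in the uniform mixture, over $b$, of the product states with the factors $\phi(q_j)\re^{i\theta_jv_j}$, where $\theta_j=2\pi b2^{e_j}/r$.

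The momentum density of such a factor is
\[
 \big(\phi(p)\cos(\theta/2)+\tilde\phi(p)\sin(\theta/2)\big)^2,\qquad
 \tilde\phi(p):=\sqrt{2/\pi}\int_0^\infty\phi(q)\sin(pq)\,\rd q.
\]
The function $\tilde\phi$ is odd, and it is positive for $p>0$. Therefore, for a sufficiently small fixed $p_0>0$,
\[
 {\bf P}(p>0)=\tfrac12+c_1\sin\theta,\qquad{\bf P}(|p|<p_0)=c_2+c_3\cos\theta,
\]
with absolute constants $c_1,c_2,c_3>0$. By Hoeffding's inequality, the control momenta determine every $2^eb/r$ modulo one to within $1/16$, except with exponentially small probability. Successive halving, starting from $e=2\ell$, gives $b/r$ modulo one to within $2^{-2\ell-4}$. Continued fractions then give $r$ whenever $b$ is coprime to $r$, which has probability $\Omega(1/\log\ell)$. It is thus enough to produce (\ref{target}) with error $O(1/\ell)$.

\emph{An arithmetic network.} Iterated multiplication and division of integers have Boolean circuits of bounded fan-in, polynomial size and logarithmic depth, constructible in polynomial time \cite{BCH}. Since the powers $a^{2^e}\bmod N$ can be precomputed, each $\Phi_h$ has a NAND formula of depth $O(\log\ell)$. Replace NAND by $1-xx'$, which maps $[0,1]^2$ into $[0,1]$ and at most doubles errors.

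The bits $v_j$ are approximated as follows. The odd map $T(x):=x(3-x^2)/2$ preserves $[-1,1]$. It satisfies $T(x)\ge11x/8$ on $[0,\frac12]$ and $1-T(x)\le3(1-x)/4$ on $[\frac12,1]$. Put $R:=\ell^4$. Then $O(\log\ell)$ iterations of $T$, applied to $q_j/R$ and followed by $x\mapsto(1+x)/2$, give $v_j$ to any prescribed inverse polynomial accuracy whenever $1/R\le|q_j|\le R$.

After inserting binary trees of copies, we obtain a network of polynomial size, bounded fan-out and depth $O(\log\ell)$. Each node computes $xx'$, $1-xx'$ or a fixed affine function of at most two distinct earlier nodes. All the values lie in $[-1,1]$ if all $|q_j|\le R$. The outputs are within $\ell^{-3}$ of $\Phi_h(v)$ if, in addition, all $|q_j|\ge1/R$.

\emph{The circuit.} Give each node its own mode. Compress the positions of the controls by $R$, the positions $z_h$ by $\ell$, and the positions of the node modes by a factor $\lambda$. Level by level, add to the position of each node the value computed from its predecessors. Then add the outputs to the $z_h$, run the network backwards, and undo the compression of the controls. Each level splits into a bounded number of groups of gates on disjoint modes. In view of (\ref{waring}), this is a rational circuit of depth $O(\log\ell)$ and sparsity at most six.

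Suppose all the initial positions lie in $[-R,R]$. The node modes then start with offsets of at most $R/\lambda$, and the resulting errors grow by at most a constant factor per level. A polynomially large $\lambda$ keeps all node values in $[-2,2]$ and changes the outputs by at most $\ell^{-3}$. The backward run restores the node modes exactly. Thus, outside a set of vacuum probability $O(\ell^{-2})$, the effect of the network is to shift each $z_h$ by $\Phi_h(v)+O(\ell^{-3})$. The final vector is within $O(1/\ell)$ of the product of (\ref{target}) and the state of the node modes.

\emph{Admissibility.} Multiply the vacuum by a smooth cutoff to $[-R,R]$ in each coordinate and normalize. This changes it by an exponentially small amount. Between the groups of gates, the ideal wave function is, up to normalization, this cutoff function composed with a polynomial change of coordinates. On its support, the positions are at most $R$. The Jacobian matrix of the change of coordinates is a product of $O(\log\ell)$ matrices of bounded norm and of diagonal matrices of polynomial norm. Hence all positions and momenta have polynomially bounded $\|\cdot\|_2$. The position entering a cubic gate is a fixed linear combination of three such variables, which are conserved by the four factors in (\ref{waring}). The cutoff input is therefore $B$-admissible with $B={\rm poly}(\ell)$.

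Apply Theorem~\ref{th:circ} with $\varepsilon=1/\ell$. By contractivity, the error bound carries over to the true vacuum. Measure the control momenta and the registers, and subtract the corresponding entries of $f(y)$. Outside an event of probability $O(1/\ell)$, the outcomes have polynomially many digits before the binary point. The realizations of $f$ have polynomial order and bit length, so rounding the outcomes to polynomially many digits changes the result by an exponentially small amount. Since the momentum densities above are bounded, this has a negligible effect on the estimates.
\end{proof}

The moments of any fixed order of these systems solve linear equations of polynomial dimension, with polynomially bounded coefficients, over a polynomial time. They are therefore computable in classical polynomial time. In contrast, a classical polynomial-time sampler for the rounded outcomes, with total variation error at most $1/3$, would give a classical polynomial-time factoring algorithm.

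%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{NECESSITY OF THE TWO NONLINEARITIES}\label{sec:nec}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We finally show that neither the cubic Hamiltonian nor the nonlinearity of the readout can be dropped. The argument propagates the Weyl operators $\cW_u:=\re^{iu^{\rT}X}$ along a classical random process; a related method for noisy circuits is given in \cite{UCHA}. Consider an arbitrary stage. Write $F(x)=Ax+F(0)$ and $G_j(x)=N_jx+G_j(0)$, and let $H_3$ be the cubic part of $H$. With independent classical Wiener processes $\omega_j$, define
\begin{align}
 \rd u_s&=A^{\rT}u_s\,\rd s+\sum_jN_j^{\rT}u_s\,\rd\omega_j,&u_0&=u,\label{dual1}\\
 \rd\varphi_s&=\big(F(0)^{\rT}u_s-H_3(\Theta u_s)\big)\rd s+\sum_jG_j(0)^{\rT}u_s\,\rd\omega_j,&\varphi_0&=0.\label{dual2}
\end{align}

\begin{lem}\label{lem:dual}
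For every trace-class initial operator, the function $\chi_t(u):=\Tr(\rho_t\cW_u)$ satisfies
\begin{equation}\label{FK}
 \chi_t(u)=\bE\big(\re^{i\varphi_t}\chi_0(u_t)\big),
\end{equation}
where the expectation is over the processes $\omega_j$.
\end{lem}

\begin{proof}
Put $v:=\Theta u/2$ and $h_\pm(x):=h(x\pm v)$. The Moyal product satisfies $h\star\re^{iu^{\rT}x}\star h'=\re^{iu^{\rT}x}(h_-\star h'_+)$. Write $L_k(x)=L_k(0)+l_k(x)+M_k(x,x)$, with $l_k$ linear and $M_k$ symmetric bilinear, and let
\[
 \Delta_k:=(L_k)_+-(L_k)_-=2l_k(v)+4M_k(x,v).
\]
Expansion of (\ref{gen}) shows that $\cG(\cW_u)$ has the symbol $\gamma(x,u)\re^{iu^{\rT}x}$, where
\begin{align}
 \gamma&=iu^{\rT}F-\frac12\sum_k\overline{\Delta_k}\star\Delta_k-2iH_3(v)+i\sum_k\Im\big(\overline{M_k(v,v)}\Delta_k\big),\label{gam}\\
 u^{\rT}F&=-2v^{\rT}\nabla H+\sum_k\Big(\Im(\overline{L_k}\Delta_k)+\frac12\Re\{\overline{L_k},\Delta_k\}\Big),\label{drift}
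\end{align}
and $\{\cdot,\cdot\}$ is the Poisson bracket.

Let $\Upsilon(x,x';z,z'):=\sum_k\Im(\overline{M_k(x,x')}M_k(z,z'))$. Since $F$ is affine, the cubic part of (\ref{drift}) gives $\Upsilon(x,x;x,v)=0$. Differentiation in the direction $z$ yields $2\Upsilon(x,z;x,v)+\Upsilon(x,x;z,v)=0$. The first term is antisymmetric in $(z,v)$ and the second is symmetric, so $\Upsilon=0$. In particular, $\sum_k\{\overline{\Delta_k},\Delta_k\}=0$. The quadratic part of (\ref{drift}), evaluated at $x=v$, gives $\sum_k\Im(\overline{M_k(v,v)}\,l_k(v))=-3H_3(v)$. Hence (\ref{gam}) reduces to
\[
 \gamma(x,u)=iu^{\rT}F(x)-\frac12\sum_j\big(u^{\rT}G_j(x)\big)^2-iH_3(\Theta u).
\]

For an initial state with finite moments, the master equation becomes $\partial_t\chi=\gamma(-i\partial_u,u)\chi$, with the derivatives acting only on $\chi$. The bounds on the moments make $\chi$ once continuously differentiable in $t$ and twice in $u$. By the It\^o formula and (\ref{dual1}), (\ref{dual2}), the process $\re^{i\varphi_s}\chi_{t-s}(u_s)$, $0\le s\le t$, is a local martingale. It is bounded, so (\ref{FK}) follows. Linearity and density extend the formula to all trace-class operators.
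\end{proof}

Part (a) of the next theorem rests on the familiar obstruction of a nonnegative Wigner function \cite{ME}.

\begin{thm}\label{th:nec}
Suppose the channels of a sequence of switched quasilinear systems with polynomial readouts converge to a channel $\cal C$ in trace norm on every input.

(a) If all the Hamiltonians have degree at most two, then $\cal C$ preserves nonnegativity of the Wigner function.

(b) If all the readouts are affine and $\cal C$ is a unitary channel, then $\cal C$ is Gaussian.
\end{thm}

\begin{proof}
(a) If $H_3=0$, then $u_t$ and $\varphi_t$ are linear in $u$. By (\ref{FK}), each stage transports the Wigner distribution by a random affine map, and so keeps it nonnegative. The joint distribution of the commuting quadratures $u^{\rT}\Xd$ and $y$ is the corresponding marginal of the Wigner distribution. The Wigner distribution of the output is therefore the probability law of $x_{\rm d}-f(y)$. Nonnegativity passes to trace norm limits.

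(b) For affine $f$, the operator $\re^{iu^{\rT}(\Xd-f(y))}$ is a Weyl operator of the plant times a phase. By (\ref{FK}), no stage increases $\sup|\chi|$, and neither does the addition of vacuum modes. If ${\cal C}(\rho)=U\rho U^\dagger$, passage to the limit gives
\[
 |\Tr(\rho\,U^\dagger\cW_uU)|\le\sup_{u'}|\Tr(\rho\,\cW_{u'})|
\]
for all trace-class $\rho$ on the data modes. By the Hahn-Banach theorem, $U^\dagger\cW_uU$ belongs to the weak$^*$ closed convex hull of the operators $\re^{i\theta}\cW_{u'}$. Being unitary, it is an extreme point of the unit ball, and hence of this hull. By Milman's converse to the Krein-Milman theorem, it lies in the weak$^*$ closure of the set of operators $\re^{i\theta}\cW_{u'}$. Since $\cW_{u'}\to0$ weakly as $|u'|\to\infty$, the closure adds only the zero operator. Thus $U^\dagger\cW_uU=\re^{i\theta(u)}\cW_{S(u)}$ for all $u$. The Weyl relations and strong continuity imply that $S$ is linear and symplectic and that $\re^{i\theta}$ is a character. By irreducibility, $U$ is Gaussian.
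\end{proof}

In particular, the case $f=0$ shows that a switched quasilinear system on its own cannot approximate even one cubic gate. By Theorem~\ref{th:chan}, a single polynomial displacement at the final time suffices for it to approximate every channel on inputs of bounded energy.

\end{document}
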